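\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Convex Safety Constraints in Partially Observable Switched Gaussian Systems of Fixed Dimension: Relative-Error Approximation and the Sharp Covering Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keeping a noisily measured system inside a safe region is a control problem whose sufficient statistic is infinite dimensional, even for linear Gaussian dynamics. We study switched affine Gaussian systems of fixed dimension $n$ with nondegenerate noise, bounded convex safe sets, and an observed mode whose transitions do not depend on the continuous state. We assume neither stability nor observability, and we do not relax the safe set. If $p^*$ is the least achievable failure probability, we compute a controller certified to fail with probability at most $(1+\epsilon)p^*+\delta$. It uses $O(\epsilon^{-n}\cL^{2n+2})$ bits of memory and is found in time exponential in that number, where $\cL$ is logarithmic in the horizon, the scale of the data, the inverse noise level, and $1/(\epsilon\delta)$. The proof rests on an anti-concentration inequality for Gaussian constraints chosen by feedback. We also show that the logarithm of the number of points needed to cover all reachable statistics within $\delta$ has worst-case order $\delta^{-(n-1)/2}$, up to logarithmic factors, uniformly in the horizon. For $n\ge2$, controllers can need $\Omega((\cL/\epsilon)^{(n-1)/2})$ bits, and corresponding time bounds hold under the exponential time hypothesis.
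\end{abstract}

\section{Introduction}

Safety verification of a stochastic hybrid system asks for the largest probability with which a controller can keep the state in a given region for $T$ steps \cite{Abate}. When the state is measured exactly and the kernels are Lipschitz, gridding approximates this probability in polynomial time in each fixed dimension \cite{Soudjani}. When the measurements are noisy, the controller must track the joint distribution of the current state and of the event that no violation has yet occurred \cite{Ding}, \cite{LO1}. This distribution is truncated at every step, so it is not Gaussian even when a Kalman filter solves the estimation problem.

Lesser and Oishi \cite{LO2} gave the first numerical method for the partially observable problem. They adapted point-based value iteration (PBVI) to it and represented the sufficient statistic by Gaussian mixtures. Their error bound is $T$ times the covering radius of the sampled statistics, which leaves open how many samples are needed. They also identified three obstacles. The mixtures grow at each step and must be reduced, the approximation of the safe set destroys the guaranteed lower bound, and the observations must be discretized. Their later work \cite{LO3} proves convergence of the mixture method and of a finite abstraction. The abstraction is a partially observable Markov decision process (POMDP), and general guarantees for solving it are exponential in its number of states or in the horizon.

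Faster POMDP algorithms are known when the reachable beliefs have a small cover \cite{Hsu}, when the filter is stable \cite{Kara}, or when each observation is sufficiently informative \cite{Golowich}. The last two conditions are quantitative, and they deteriorate for slowly varying or poorly measured states. Other methods replace truncated distributions by Gaussians \cite{Erez}, or impose tightened constraints on a state estimate \cite{Zhao}, \cite{Rose}. They are efficient, but do not approximate the optimal safety probability to a prescribed accuracy. To our knowledge, no subexponential guarantee has been published for general linear Gaussian systems of a fixed dimension.

We consider switched affine Gaussian systems of fixed dimension $n$, with nondegenerate noise and bounded convex safe sets. The mode is observed, and its transitions do not depend on the continuous state. This class contains the benchmark of \cite{LO2}. We make three contributions.

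First, we approximate the optimal \emph{failure} probability within a factor $1+\epsilon$, plus an additive term $\delta$ (Theorem \ref{thm:main}). For fixed $\epsilon$, the running time is quasi-polynomial in the horizon, the scale of the data, the inverse noise level, and $1/\delta$. The bound is one-sided, the observations are continuous, and the controller is compared with all policies on the same safe set. The algorithm applies the merge-and-reduce method \cite{Bentley}, \cite{Agarwal} to convex sets obtained by Ehrhard symmetrization \cite{Ehrhard}. The main difficulty is to show that moving all constraints slightly changes the failure probability by a small factor, under every policy. For this we extend Nazarov's inequality \cite{Nazarov}, \cite{Klivans}, \cite{CCK} to constraints chosen by feedback (Lemma \ref{lem:anti}). That lemma holds in any dimension.

Second, we determine how many points are needed to achieve a covering radius $\delta$. Up to logarithmic factors, the logarithm of this number is $\delta^{-(n-1)/2}$ in the worst case, whatever the horizon (Theorems \ref{thm:cover} and \ref{thm:lower}). Convex functions have the larger exponent $n/2$ \cite{Bronshtein}, so the proof must use more than log-concavity. For scalar systems, it follows that PBVI can be made quasi-polynomial in the accuracy as well.

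Third, for $n\ge2$ we show that controllers can require $\Omega((\cL/\epsilon)^{(n-1)/2})$ bits, where $\cL$ is the logarithmic parameter in \eqref{eq:L}. Corresponding bounds on running time hold under the exponential time hypothesis (ETH). The upper bound therefore has the right form, although its exponent is determined only up to a constant factor.

Section \ref{sec:back} states the problem and the known results we use. Section \ref{sec:scheme} develops the approximation scheme, and Section \ref{sec:cover} proves the covering bound. Section \ref{sec:ex} treats the temperature benchmark and constructs hard instances. Section \ref{sec:conc} concludes.

\section{Background}\label{sec:back}

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $n$ only. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\B_R$ for the closed ball of radius $R$ about the origin, and $\|\cdot\|_{TV}$ for total variation distance.

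\subsection{The Safety Problem}

\begin{definition}\label{def:sys}
A switched Gaussian system has a finite mode set $\mathcal Q$, a finite input set $\mathcal U$, a known initial mode $q_0$, and an initial state $x_0\sim\cN(\mu_0,P_0)$ in $\R^n$. Given $u_t$, the next mode is drawn from $T_q(\cdot\mid q_t,u_t)$. With $j=(q_{t+1},u_t)$,
\begin{align*}
x_{t+1}&=A_jx_t+f_j+\mathcal V_j^{1/2}v_t, &
y_{t+1}&=C_jx_{t+1}+\mathcal W_j^{1/2}w_{t+1},
\end{align*}
where $v_t$ and $w_{t+1}$ are independent standard Gaussian vectors in $\R^n$. Each mode has a compact convex safe set $K_q$. An integer $\Lambda\ge2$ bounds the norms of $\mu_0,A_j,f_j,C_j$, of $P_0,\mathcal V_j,\mathcal W_j$ and their inverses, and of all points of the sets $K_q$.
\end{definition}

The matrices $A_j$ and $C_j$ may be singular, so systems with fewer outputs are included. The data are rational, and membership of a rational point in $K_q$ can be tested in polynomial time.

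A policy $\pi$ chooses $u_t$ as a measurable function of the history $i_t=(q_0,u_0,q_1,y_1,\dots,q_t,y_t)$. Its failure probability is
\[
p(\pi)=1-\Prb^\pi[x_t\in K_{q_t}\text{ for }t=0,\dots,T],
\]
and $p^*=\inf_\pi p(\pi)$. A controller with $b$ bits has a memory $z_t\in\{0,1\}^b$. It chooses $u_t$ from $(t,q_t,z_t)$, and $z_{t+1}$ from $(t,q_t,z_t,q_{t+1},y_{t+1})$.

\begin{prob}\label{prob}
Given a switched Gaussian system, a horizon $T$, and rational $\epsilon,\delta\in(0,1/2]$, find a controller $\hat\pi$ and a number $\bar p$ such that
\begin{equation}\label{eq:goal}
p(\hat\pi)\le\bar p\le(1+\epsilon)p^*+\delta .
\end{equation}
\end{prob}

Our bounds are expressed through
\begin{equation}\label{eq:L}
\cL=\log_2\frac{T\Lambda}{\epsilon\delta}.
\end{equation}

\subsection{The Sufficient Statistic}

Given $i_t$, the path $(x_0,\dots,x_t)$ is a Gauss--Markov chain. Its density is proportional to the density of $x_0$ times one factor for each step. The factor for step $s$ involves only $(x_{s-1},x_s)$ and is determined by $i_s$. The quadratic form of the precision matrix is at most
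\[
\Lambda\|x_0\|^2+\sum_{s=1}^t\left(2\Lambda\|x_s\|^2+2\Lambda^3\|x_{s-1}\|^2+\Lambda^3\|x_s\|^2\right),
\]
and therefore
\begin{equation}\label{eq:floor}
\operatorname{Cov}(x_0,\dots,x_t\mid i_t)\succeq(4\Lambda^3)^{-1}I .
\end{equation}

The sufficient statistic $\sigma_t$ is the Gaussian density of $x_t$ given $i_t$, multiplied by
\begin{equation}\label{eq:g}
g_t(x)=\Prb[x_s\in K_{q_s}\text{ for all }s\le t\mid x_t=x,\ i_t].
\end{equation}
This is the statistic of \cite{LO1}, \cite{LO2}, normalized as in \cite{LO3} and restricted to the current safe set. For any continuation policy, the probability of safety given $i_t$ is $\langle\alpha,\sigma_t\rangle$. Here $\alpha(x)\in[0,1]$ is the probability of future safety from $x$.

We will use the following observation twice. Let $0<\xi\le1/2$ and $\Gamma=\Lambda/\xi$. Call a Gaussian law \emph{out of range} if some coordinate has variance or absolute mean greater than $\Gamma^2$. That coordinate then lies in $[-\Lambda,\Lambda]$ with probability at most $\xi$. This follows from the bound on its density if its variance exceeds $\Gamma^2$, and from Chebyshev's inequality otherwise.

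\subsection{Tools from Convex Geometry}\label{sec:tools}

\begin{fact}[Ehrhard \cite{Ehrhard}]\label{fact:E}
Let $S$ be a closed convex set, $\omega$ a Gaussian vector, and $H(z)=\Prb[(z,\omega)\in S]$. Then $\{H>0\}$ is convex, and $\Phi^{-1}\circ H$ is concave on it.
\end{fact}

\begin{fact}[Dudley \cite{Dudley}]\label{fact:D}
Let $0<\theta\le1\le R$. Every nonempty convex subset of $\B_R\subset\R^k$ is contained in a polytope that lies within distance $\theta$ of it and has at most $c_k(R/\theta)^{(k-1)/2}$ facets. Consequently, for $\xi\le1/2$, a convex subset of $\B_R\subset\R^n$ can be specified up to a symmetric difference of volume $\xi$ with $O((R^n/\xi)^{(n-1)/2}\log(R/\xi))$ bits.
\end{fact}

We also need numerical integration. The boundary of a convex set meets $O(N^{k-1})$ cells of a cubical grid with $N^k$ cells. If $f:\R^k\to[0,1]$ has convex superlevel sets, its oscillations over the cells therefore sum to $O(N^{k-1})$. For fixed $k$, Riemann sums thus give the Gaussian integral of such an $f$, or of $(f-f')_+$ for two such functions, to within $\xi$. The number of evaluations is polynomial in $1/\xi$ and in the norms of the mean, the covariance, and its inverse.

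\section{An Approximation Scheme for the Failure Probability}\label{sec:scheme}

\subsection{Anti-Concentration under Feedback}

Nazarov's inequality states that the maximum of $M$ jointly Gaussian variables of variance at least one has density at most $\sqrt{2\log M}+2$ \cite{Nazarov}, \cite{Klivans}, \cite{CCK}. Its proof compares each facet of a polyhedron with the region swept out by its outward normal, and convexity makes these regions disjoint. Under feedback, the set of safe noise sequences need not be convex, and the regions can overlap.

We restore disjointness by dividing the contribution of each facet among the time steps. Each step receives a share proportional to the decrease in the conditional standard deviation of that constraint.

\begin{lem}\label{lem:anti}
Let $\cF_0\subseteq\dots\subseteq\cF_T$ be a filtration. Let $\omega$ be a random vector that is Gaussian given each $\cF_t$, with covariance $\Pi_t$. Suppose that $\Pi_{t+1}$ is $\cF_t$-measurable and $\Pi_{t+1}\preceq\Pi_t$. For $i=1,\dots,M$, fix a time $t_i$ and let $X_i=a_i^\top\omega+b_i$, where $(a_i,b_i)$ is $\cF_{t_i}$-measurable and $a_i^\top\Pi_{t_i}a_i\ge1$. Put $F(z)=\Prb[\max_iX_i>z]$. Then, for all $R\ge1$ and $\eta\ge0$,
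\[
F(0)\le e^{5R\eta}\bigl(F(\eta)+\eta M(T+1)\phi(R)\bigr).
\]
\end{lem}

\begin{IEEEproof}
Set $\nu_{i,t}=(a_i^\top\Pi_ta_i)^{1/2}$ for $t_i\le t\le T$, and $\nu_{i,T+1}=0$. Sums and events below are restricted to $t\ge t_i$ and $\nu_{i,t}>0$. Define the $\cF_t$-measurable quantities
\[
\kappa_{i,t}=1-\frac{\nu_{i,t+1}}{\nu_{i,t}},\qquad
d_{i,t}=\frac{\Pi_ta_i}{\nu_{i,t}},\qquad
\varrho_{i,t}(z)=\frac{z-\E[X_i\mid\cF_t]}{\nu_{i,t}} .
\]
Given $\cF_t$, the variable $\chi_{i,t}=\varrho_{i,t}(X_i)$ is standard normal and independent of $\omega^\perp_{i,t}=\omega-\chi_{i,t}d_{i,t}$. Let $E_{i,t}$ be the set of points $w$ at which $i$ is the least index that maximizes $a_j^\top w+b_j$ among the $j$ with $t_j\le t$. Put
\[
\beta_{i,t}(z)=\Prb[\omega^\perp_{i,t}+\varrho_{i,t}(z)d_{i,t}\in E_{i,t}\mid\cF_t].
\]
The sets $E_{i,T}$ partition the space, $E_{i,T}\subseteq E_{i,t}$, and $\sum_t\kappa_{i,t}\nu_{i,t}=\nu_{i,t_i}\ge1$. For every Borel set $J$, we therefore have
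\begin{align}
\Prb[\max_iX_i\in J]
&\le\sum_{i,t}\E\bigl[\kappa_{i,t}\nu_{i,t}\one\{\omega\in E_{i,t},\ X_i\in J\}\bigr]\notag\\
&=\int_J\sum_{i,t}\E\bigl[\kappa_{i,t}\,\phi(\varrho_{i,t}(z))\,\beta_{i,t}(z)\bigr]\,dz.\label{eq:dens}
\end{align}
The equality follows by conditioning on $\cF_t$ and integrating over $\chi_{i,t}$.

Fix $z$, let $\lambda_{i,t}=(X_i-z)/\nu_{i,t}=\chi_{i,t}-\varrho_{i,t}(z)$, and define the event
\[
D_{i,t}=\left\{\frac{1-\kappa_{i,t}}{R}<\lambda_{i,t}\le\frac1R,\quad \omega-\lambda_{i,t}d_{i,t}\in E_{i,t}\right\}.
\]
Given $\cF_t$, its two conditions are independent, and the second has probability $\beta_{i,t}(z)$. For $\varrho\le R$ and $0\le\lambda\le1/R$ we have $\phi(\varrho+\lambda)\ge e^{-3/2}\phi(\varrho)\ge\phi(\varrho)/5$. For $\varrho>R$ we have $\phi(\varrho)\le\phi(R)$. Hence
\begin{equation}\label{eq:charge}
\kappa_{i,t}\,\phi(\varrho_{i,t}(z))\,\beta_{i,t}(z)\le5R\,\Prb[D_{i,t}\mid\cF_t]+\phi(R).
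\end{equation}

We claim that the events $D_{i,t}$ are disjoint. On $D_{i,t}$, every affine function with $t_j\le t$ is at most $z$ at the point $\omega-\lambda_{i,t}d_{i,t}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
X_j-z\le\lambda_{i,t}\,a_j^\top d_{i,t}\le\lambda_{i,t}\nu_{j,t}\le\nu_{j,t}/R
\qquad\text{whenever }t_j\le t.
\end{equation}
On the same event, $X_i-z>\nu_{i,t+1}/R\ge\nu_{i,t'}/R$ for all $t'>t$. By \eqref{eq:cs} at time $t'$, no event $D_{j,t'}$ can then occur.

If $D_{i,t}$ and $D_{j,t}$ both occur, then \eqref{eq:cs} gives $\lambda_{j,t}\le\lambda_{i,t}$, and by symmetry the two are equal. Equality then holds in the Cauchy--Schwarz step, so $d_{i,t}=d_{j,t}$. The same point lies in $E_{i,t}$ and in $E_{j,t}$, which forces $i=j$. This proves the claim.

Each $D_{i,t}$ implies $\max_jX_j>z$. By \eqref{eq:dens} and \eqref{eq:charge}, $F$ is absolutely continuous and $-F'\le5RF+M(T+1)\phi(R)$ almost everywhere. Multiplying by $e^{5Rz}$ and integrating over $[0,\eta]$ proves the lemma.
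\end{IEEEproof}

\subsection{Rounding the Gaussian Part}

We assume $T=2^L$. To arrange this, put a clock in the mode and append steps in which the state is redrawn from $\cN(0,I)$ and the safe set is a ball of radius $O(\sqrt\cL)$. This raises each $p(\pi)$ by at most $\delta/5$ and changes $\cL$ by at most a constant factor. For the rest of this section,
\begin{equation}\label{eq:par}
\xi=\frac{\delta}{100T^3},\qquad
\eta=\frac{\epsilon}{10R(L+1)},\qquad
m=\left\lceil c_{2n+1}(7R/\eta)^n\right\rceil .
\end{equation}
Choose the integer $R=O(\sqrt\cL)$ so that $m\phi(R)\le\xi$ and so that a standard Gaussian vector in $\R^{2n+1}$ lies outside $\B_R$ with probability at most $\xi$. Then $m=O(\epsilon^{-n}\cL^{2n})$.

A \emph{block of level} $k$ is an interval $[j2^k,(j+1)2^k]\subseteq[0,T]$ with $j$ an integer. Let $\mathcal A_0=\{0\}$ and
\[
\mathcal A_t=\{t\}\cup\{2^k\lfloor(t-1)/2^k\rfloor:0\le k\le L\}.
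\]
Then $\mathcal A_{t+1}\subseteq\mathcal A_t\cup\{t+1\}$. The set $\mathcal A_t$ contains the endpoints of each block ending at $t$, and also its midpoint if its level is positive. Let $\gamma_t$ be the Gaussian law of $(x_s)_{s\in\mathcal A_t}$ given $i_t$. Its dimension is at most $d=n(L+2)$.

The controller keeps an approximation $\hat\gamma_t$, starting from $\hat\gamma_0=\gamma_0$. It appends $x_{t+1}$, conditions on $y_{t+1}$, and discards the times outside $\mathcal A_{t+1}$, all by the Kalman formulas. It then rounds the entries of the mean and covariance to the nearest multiples of $\Delta=\xi^2/(4\Lambda^3d^2)$, and adds $d\Delta I$ to the covariance. The result is $\hat\gamma_{t+1}$.

For a policy $\pi$, let $\hat\Prb^\pi$ be the law on histories obtained when each $y_{t+1}$ is drawn from the predictive distribution given by $\hat\gamma_t$. We drop $\pi$ from the notation when it is fixed.

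\begin{lem}\label{lem:round}
For every policy, the joint laws $\Prb(di_t)\gamma_t$ and $\hat\Prb(di_t)\hat\gamma_t$ are within $t\xi$ in total variation. Moreover, $\E\|\gamma_t-\hat\gamma_t\|_{TV}\le2t\xi$.
\end{lem}

\begin{IEEEproof}
Rounding increases the covariance by a matrix between $0$ and $2d\Delta I$. The Kalman covariance update is monotone, so all covariances produced by the recursion satisfy the lower bound \eqref{eq:floor}. The relative entropy of a law before rounding with respect to the law after rounding is therefore at most
\[
\tfrac12\cdot4\Lambda^3(2d^2\Delta+d\Delta^2)\le2\xi^2 .
\]
By Pinsker's inequality, rounding changes the law by at most $\xi$. Apart from rounding, the two joint laws evolve by the same Markov kernel. This proves the first assertion.

For any joint laws $\mu$ and $\mu'$, the triangle inequality gives
\begin{equation}\label{eq:cond}
\int\|\mu(\cdot\mid z)-\mu'(\cdot\mid z)\|_{TV}\,\mu(dz)\le2\|\mu-\mu'\|_{TV}.
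\end{equation}
The second assertion follows.
\end{IEEEproof}

\subsection{Compressing the Safety Constraints}

For each block $B=[s,t]$, we approximate the probability of safety on $B$ as a function of $z=(x_s,x_t)$. The \emph{summary} of $B$ is a list of affine functions $\ell_{B,1},\dots,\ell_{B,m}$ on $\R^{2n+1}$, chosen at time $t$. For a standard normal variable $\zeta$, it defines
\[
G_B(z)=\Prb[\max_j\ell_{B,j}(z,\zeta)\le0],\qquad
G_B^+(z)=\Prb[\max_j\ell_{B,j}(z,\zeta)\le\eta].
\]
The function to be summarized is denoted $H_B$. At level zero, $H_B(z)=\one_{K_{q_s}}(x_s)\one_{K_{q_t}}(x_t)$. For a longer block with midpoint $r$,
\begin{equation}\label{eq:merge}
H_B(x_s,x_t)=\int G_{[s,r]}(x_s,x_r)\,G_{[r,t]}(x_r,x_t)\,\hat\gamma_t(dx_r\mid x_s,x_t).
\end{equation}

\begin{lem}\label{lem:summary}
There is a deterministic rule that chooses a summary such that each $\ell_{B,j}$ has standard deviation at least $2$ under $\hat\gamma_t\otimes\cN(0,1)$, and
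\begin{equation}\label{eq:tests}
\int(G_B-H_B)_+\,d\hat\gamma_t\le2\xi,\qquad
\int(H_B-G_B^+)_+\,d\hat\gamma_t\le2\xi .
\end{equation}
If none of $\hat\gamma_1,\dots,\hat\gamma_t$ is out of range, the coefficients have $O(\cL)$ bits, and the rule takes time $2^{O(m\cL)}$ times a polynomial in the input length.
\end{lem}

\begin{IEEEproof}
The set $S=\{(z,\zeta):\Phi(\zeta)\le H_B(z)\}$ satisfies $H_B(z)=\Prb[(z,\zeta)\in S]$. At level zero it is clearly convex. At higher levels, $x_r$ in \eqref{eq:merge} is an affine function of $z$ plus Gaussian noise. Thus $H_B(z)$ is the Gaussian measure of a section of a polyhedron, and $S$ is convex by Fact \ref{fact:E}.

Use coordinates in which the law of $(z,\zeta)$ under $\hat\gamma_t\otimes\cN(0,1)$ is standard, and put $\theta=\eta/7$. Fact \ref{fact:D} gives $m$ affine functions $\ell_j^\circ$, with unit gradients and $|\ell_j^\circ(0)|\le R+1$, whose maximum is at most zero on $S\cap\B_R$. A point at which this maximum is at most $-\theta$ is the center of a ball of radius $\theta$ inside the polytope. By separation, it lies in the closure of $S$. If $S\cap\B_R$ is empty, take $\ell_j^\circ=\zeta+R+1$.

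Obtain $\ell_{B,j}$ by rounding the coefficients of $3(\ell_j^\circ+2\theta)$, in the original coordinates, so that its values on $\B_R$ change by at most $\theta$. In the standard coordinates its gradient has norm at least $2$. On $\B_R$,
\[
\max_j\ell_{B,j}\le0\ \Longrightarrow\ (z,\zeta)\in\overline S,
\qquad
(z,\zeta)\in S\ \Longrightarrow\ \max_j\ell_{B,j}\le\eta .
\]
The boundary of $S$ has measure zero, so both integrals in \eqref{eq:tests} are at most $\xi$. If $\hat\gamma_t$ is in range, the change of coordinates and its inverse have size $2^{O(\cL)}$, and $O(\cL)$ bits per coefficient suffice.

The rule enumerates lists of $m$ functions with dyadic coefficients, in order of the largest bit length of a coefficient. It checks the standard deviations exactly and estimates both integrals to within $\xi/2$. It accepts the first list that passes the check and has both estimates at most $3\xi/2$. The list constructed above qualifies. The functions $G_B$, $G_B^+$ and $H_B$ have convex superlevel sets, and their values are Gaussian measures of convex sets of bounded dimension. Section \ref{sec:tools} therefore gives the time bound.
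\end{IEEEproof}

\subsection{Error Bound and Implementation}

Let $\mathcal O$ be the event that some $\hat\gamma_t$, $1\le t\le T$, is out of range. Define
\begin{equation}\label{eq:surr}
\hat p(\pi)=1-\hat\E^\pi\left[\one_{\mathcal O^c}\int G_{[0,T]}\,d\hat\gamma_T\right].
\end{equation}
Although $2T-1$ summaries are formed, Lemma \ref{lem:anti} lets us pay for all summaries of one level at once.

\begin{lem}\label{lem:error}
For every policy, $p(\pi)-9T^3\xi\le\hat p(\pi)\le(1+\epsilon)p(\pi)+50T^3\xi$.
\end{lem}

\begin{IEEEproof}
Let $\mathsf G_k$, $\mathsf G_k^+$ and $\mathsf H_k$ be the products of $G_B$, $G_B^+$ and $H_B$ over the blocks of level $k$, evaluated along the true path. Thus $\mathsf H_0$ is the indicator of safety.

Let $k\ge1$, and condition on $i_T$ and on the states at the endpoints of the blocks of level $k$. By the Markov property, the states at their midpoints are independent. The one for $[s,t]$ has law $\gamma_t(\cdot\mid x_s,x_t)$. The conditional expectation of $\mathsf G_{k-1}$ is therefore the product of the integrals \eqref{eq:merge}, with $\gamma_t$ in place of $\hat\gamma_t$. By \eqref{eq:cond} and Lemma \ref{lem:round}, this replacement changes each factor by at most $4T\xi$ in mean absolute value. For every event $E$ determined by $i_T$, it follows that
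\begin{equation}\label{eq:e1}
\bigl|\E[\one_E(\mathsf H_k-\mathsf G_{k-1})]\bigr|\le4T^2\xi .
\end{equation}
For numbers in $[0,1]$, $(\prod a_i-\prod b_i)_+\le\sum(a_i-b_i)_+$. Hence \eqref{eq:tests} and Lemma \ref{lem:round} give, for $k\ge0$,
\begin{equation}\label{eq:e2}
\E(\mathsf G_k-\mathsf H_k)_+\le4T^2\xi,\qquad
\E(\mathsf H_k-\mathsf G_k^+)_+\le4T^2\xi .
\end{equation}
Since $L+1\le T$, combining \eqref{eq:e1} with the first bound in \eqref{eq:e2} yields
\begin{equation}\label{eq:e3}
\E[\one_E\mathsf G_L]\le\E[\one_E\mathsf H_0]+8T^3\xi .
\end{equation}

For the opposite direction, fix $k$ and give each block of level $k$ an independent standard normal variable $\zeta_B$. Let $Z$ be the maximum of the at most $Tm$ variables $\ell_{B,j}(x_s,x_t,\zeta_B)$. Then
\[
\Prb[Z>0]=1-\E\mathsf G_k,\qquad \Prb[Z>\eta]=1-\E\mathsf G_k^+ .
\]
Let $\omega$ collect $x_0$, all $v_t$ and $w_t$, and the $\zeta_B$. Generate the mode transitions from independent uniform variables, and let $\cF_t$ be generated by all those variables and by $i_t$. Then $y_{t+1}$ is affine in $\omega$ with $\cF_t$-measurable coefficients. By induction, $\omega$ and $(\cF_t)$ satisfy the hypotheses of Lemma \ref{lem:anti}. Each $\ell_{B,j}(x_s,x_t,\zeta_B)$ is also affine in $\omega$ with $\cF_t$-measurable coefficients. Its law given $\cF_t$ is its law under $\gamma_t\otimes\cN(0,1)$.

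A normal law with standard deviation less than $1$ gives mass more than $0.68$ to some interval of length $2$. One with standard deviation at least $2$ gives that interval mass less than $0.4$. The variance condition of Lemma \ref{lem:anti} thus holds whenever $\|\gamma_t-\hat\gamma_t\|_{TV}\le1/4$. When this $\cF_t$-measurable condition fails, replace the variables of the block by $\zeta_B$. By Markov's inequality, this changes $Z$ with probability at most $8T^2\xi$. Lemma \ref{lem:anti} now gives
\[
1-\E\mathsf G_k\le e^{5R\eta}\bigl(1-\E\mathsf G_k^++18T^2\xi\bigr).
\]
Put $p_k=1-\E\mathsf G_k$ and $p_{-1}=p(\pi)$. By \eqref{eq:e1} and \eqref{eq:e2}, $p_k\le e^{5R\eta}(p_{k-1}+26T^2\xi)$. Since $5R\eta(L+1)=\epsilon/2$,
\begin{equation}\label{eq:e4}
p_L\le(1+\epsilon)p(\pi)+39T^3\xi .
\end{equation}

Finally, safety requires all coordinates to lie in $[-\Lambda,\Lambda]$. By Lemma \ref{lem:round}, the probability that the path is safe while $\hat\gamma_t$ is out of range is at most $\xi+t\xi$. Thus $\E[\one_{\mathcal O}\mathsf H_0]\le2T^2\xi$, and \eqref{eq:e3} gives $\E[\one_{\mathcal O}\mathsf G_L]\le10T^3\xi$. Again by Lemma \ref{lem:round}, $1-\hat p(\pi)$ is within $T\xi$ of $\E[\one_{\mathcal O^c}\mathsf G_L]$. The two claimed bounds follow from \eqref{eq:e3} and \eqref{eq:e4}.
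\end{IEEEproof}

\begin{thm}\label{thm:main}
For each fixed $n$, a deterministic algorithm solves Problem \ref{prob} with a controller that has
\[
b=O\bigl(\epsilon^{-n}\cL^{2n+2}\bigr)
\]
bits. Its running time is $2^{O(b)}$ times a polynomial in the input length.
\end{thm}

\begin{IEEEproof}
The binary expansion of $t$ divides $[0,t]$ into at most $L+1$ blocks. The memory holds their summaries and $\hat\gamma_t$. It moves to an absorbing state of reward zero if $\hat\gamma_t$ goes out of range. This takes $O((L+1)m\cL+d^2\cL)$ bits, which gives the stated value of $b$.

At time $t+1$, summarize the blocks ending at $t+1$ in order of increasing level. The left half of each such block of positive level is in memory, and its right half has just been summarized. The new memory is therefore determined by the old memory, $q_t$, $q_{t+1}$, and $\hat\gamma_{t+1}$.

Under $\hat\Prb$, the mode and the memory form a finite, fully observed Markov decision process, and \eqref{eq:surr} is a terminal cost for it. A policy that uses only the time, the mode, and the memory minimizes $\hat p$ over all policies. For a given state, input, and next mode, the observations leading to a given $\hat\gamma_{t+1}$ form a convex subset of $\R^n$. The transition probabilities and terminal costs are thus integrals of the kind treated in Section \ref{sec:tools}. Within the stated time, they can be computed so accurately that every policy value changes by at most $\delta/20$.

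Backward induction then gives $\hat\pi$ and a number $\tilde p$ with $\hat p(\hat\pi)\le\tilde p\le\inf_\pi\hat p(\pi)+\delta/10$. Set $\bar p=\tilde p+\delta/10$. By Lemma \ref{lem:error} and \eqref{eq:par},
\[
p(\hat\pi)\le\bar p\le(1+\epsilon)p^*+7\delta/10 .
\]
Padding the horizon adds at most $(1+\epsilon)\delta/5\le3\delta/10$.
\end{IEEEproof}

\section{The Number of Points Needed for Point-Based Value Iteration}\label{sec:cover}

We now count the exact statistics $\sigma_t$. The idea is that a polylogarithmic number of convex subsets of $\R^n$ determine each of them, up to a small error.

In this section $\xi\le1/2$ is a free parameter, and $\tilde O(\cdot)$ hides a power of $\log(2/\xi)$ that depends on $n$. Let $R$ be a sufficiently large constant multiple of $\sqrt{\log(2/\xi)}$, and let $R'=9\sqrt n\,R$. For a compact convex set $D\subseteq\B_R$ and a vector $e$, define the \emph{strip}
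\[
D[e]=\{x\in D:x+R'e\notin D\}.
\]

\subsection{Approximating a Function on a Strip}

\begin{lem}\label{lem:strip}
Fix $e$ with $0<\|e\|\le2$. Consider the functions $h\one_{D[e]}$, where $h:\R^n\to(0,1)$ is the convolution of a $[0,1]$-valued function with $\cN(0,ee^\top)$, and $\Phi^{-1}\circ h$ is concave. Each can be specified to within $\tilde O(\xi)$ in $L^1$ by $\tilde O(\xi^{-(n-1)/2})$ bits.
\end{lem}

\begin{IEEEproof}
Use orthonormal coordinates $x=(z,w)\in\R^{n-1}\times\R$ in which $e=(0,\rho)$ with $\rho>0$. Along a line, $u\mapsto h(x-ue)$ has the form $\E f(u+\zeta)$, with $0\le f\le1$ and $\zeta$ standard normal. Its $k$th derivative is the expectation of $f(u+\zeta)$ times the $k$th Hermite polynomial in $\zeta$, so it is at most $\sqrt{k!}$ in absolute value. For a given value of $h$, the first derivative is largest in absolute value when $f$ is the indicator of a half-line. Hence $\psi=\Phi^{-1}\circ h$ is $(1/\rho)$-Lipschitz in $w$.

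Let $D'$ be the projection of $D$ onto the $z$ coordinates, and let $w=F_0(z)$ be the upper boundary of $D$. The function $F_0$ is concave and $|F_0|\le R$. Points of the strip have $w=F_0(z)-\rho u$ with $0\le u\le R'$.

Take $k=\lceil R'^2\rceil$ Chebyshev nodes $u_1,\dots,u_k$ in $[0,R']$, and put $h_i(z)=h(z,F_0(z)-\rho u_i)$. Interpolating these values in $u$ has error at most $2(R'/4)^k/\sqrt{k!}\le\xi$. Each Lagrange basis polynomial for these nodes is bounded by $2$ on the interval.

The map $(z,w)\mapsto w+\rho\min\{\psi(z,w-\rho u_i),R\}$ is concave, and it is nondecreasing in $w$. Therefore
\[
F_i(z)=F_0(z)+\rho\min\{\psi(z,F_0(z)-\rho u_i),R\}
\]
is concave on $D'$. The sets
\[
S_i=\{(z,w):z\in D',\ -3R\le w\le F_i(z)\},\qquad i=0,\dots,k,
\]
are thus convex subsets of $\B_{4R}$. Since $\Phi(-R)\le\xi$,
\begin{equation}\label{eq:recover}
\left|h_i(z)-\Phi\left(\frac{\max\{F_i(z),-3R\}-F_0(z)}{\rho}\right)\right|\le\xi .
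\end{equation}

Encode $D,S_0,\dots,S_k$ by Fact \ref{fact:D}, using $\tilde O(\xi^{-(n-1)/2})$ bits. Suppose that $(\bar D,\bar h)$ has the same code. On $D'\cap\bar D'$, the $L^1$ distance between $\max\{F_i,-3R\}$ and $\max\{\bar F_i,-3R\}$ is $O(\xi)$ for each $i$. By \eqref{eq:recover}, the distance between $h_i$ and $\bar h_i$ is $\tilde O(\xi/\rho)$. On the intersection of the two strips, interpolation gives
\[
|h(z,w)-\bar h(z,w)|\le\frac{|F_0(z)-\bar F_0(z)|}{\rho}+2\sum_{i=1}^k|h_i(z)-\bar h_i(z)|+2\xi .
\]
The strips have thickness at most $R'\rho$, so the integral of the right side is $\tilde O(\xi)$. Their symmetric difference has volume $O(\xi)$. Any two functions with the same code are therefore within $\tilde O(\xi)$.
\end{IEEEproof}

\subsection{Covering the Sufficient Statistics}

\begin{thm}\label{thm:cover}
Fix $n$ and let $\delta\le1/2$. The statistics $\sigma_t$ of a switched Gaussian system, over all times and histories, can be covered by $\mathsf N(\delta)$ balls of radius $\delta$ in $L^1$, where
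\[
\log\mathsf N(\delta)=O\left(\log\Lambda+\delta^{-(n-1)/2}\log^{O(1)}(2/\delta)\right).
\]
\end{thm}

\begin{IEEEproof}
A statistic of mass at most $\xi$ is close to zero. Otherwise its Gaussian factor is in range. By \eqref{eq:floor}, that factor can be specified to within $\xi$ by $O(\log(\Lambda/\xi))$ bits. Use coordinates in which the specified Gaussian is standard. It remains to encode $g_t$ in $L^1(\B_R)$.

Given $i_t$, the reversed path is a Gauss--Markov chain with nondegenerate noise. Perturbing its transition matrices makes them invertible and changes $g_t$ arbitrarily little on $\B_R$. Multiplying each state by the inverse of the product of the preceding matrices, and absorbing the offsets in the sets, gives
\begin{equation}\label{eq:walk}
g_t(x)=\Prb[x+W(s)\in K^s\text{ for }s=1,\dots,t+1].
\end{equation}
Here the $K^s$ are closed and convex, $W(1)=0$, and $W$ is a centered Gaussian walk with independent increments.

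Add a single independent $\cN(0,\xi^2I)$ vector to all $W(s)$. Since $g_t$ is an average of indicators of convex sets, this changes it by $O(R^{n-1}\xi)$ in $L^1(\B_R)$. Interpolate $W$ to a continuous process with independent increments, constant on $[0,1]$, and continue it by a standard Brownian motion. Its covariance $\Sigma(s)$ is continuous and nondecreasing, and $\Sigma(0)=\xi^2I$.

Let $s_0=0$ and write $\Sigma_j=\Sigma(s_j)$. Let $s_{j+1}$ be the first time at which $\Sigma_j^{-1}\Sigma(s)$ has largest eigenvalue $2$. Stop at the first $J$ with $\|\Sigma_J\|\ge1$. The determinant at least doubles at each stage and $\|\Sigma_J\|\le2$, so $J=O(\log(1/\xi))$.

Let $h^j(x)$ be the probability in \eqref{eq:walk} with only the constraints at times $s>s_j$ retained. Then $h^0$ is the function we must encode. Each $h^j$ is a convolution of a $[0,1]$-valued function with $\cN(0,\Sigma_j)$. It is either identically $0$ or $1$, or it has values in $(0,1)$ and $\Phi^{-1}\circ h^j$ is concave by Fact \ref{fact:E}.

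Let $\mathcal E_j=\Sigma_j^{1/2}\B_1$. Halve each of its $2n$ signed semi-axes and round it to a grid of mesh $\xi/(4n)$. This gives a set $U_j\subseteq\mathcal E_j$ described by $O(\log(1/\xi))$ bits. Every linear functional $a$ with $\max_{\mathcal E_j}a=1$ has $a(e)\ge1/(4\sqrt n)$ for some $e\in U_j$. Also, $ee^\top\preceq\Sigma_j$ for all $e\in U_j$.

For $j<J$, define the convex sets
\[
D_j=\B_R\cap\bigcap_{s_j<s\le s_{j+1}}(K^s+R\mathcal E_j),\qquad
I_j=D_j\cap\bigcap_{e\in U_j}(D_j-R'e).
\]
By the Gaussian maximal inequality, $W(s)\in R\mathcal E_j$ for all $s\le s_{j+1}$, except with probability at most $2n\exp(-R^2/(4n))\le\xi$. Thus $h^j\le\xi$ on $\B_R\setminus D_j$.

If $x\in I_j$, then $x+R\mathcal E_j\subseteq K^s$ for every constraint in this stage. Indeed, otherwise some $a$ with $\max_{\mathcal E_j}a=1$ satisfies $\sup_{K^s}a<a(x)+R$, and hence $\sup_{D_j}a<a(x)+2R$. But $a(x+R'e)>a(x)+2R$ for some $e\in U_j$, contradicting $x\in I_j$. It follows that $|h^j-h^{j+1}|\le\xi$ on $I_j$.

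The rest of $D_j$ is the union of the strips $D_j[e]$. Therefore, on $\B_R$,
\begin{equation}\label{eq:stages}
\left|h^j-\max\left\{\one_{I_j}h^{j+1},\ \max_{e\in U_j}h^j\one_{D_j[e]}\right\}\right|\le\xi .
\end{equation}
At the last stage, some $e\in U_J$ has $\|e\|\ge1/4$, and then $\B_R[e]=\B_R$.

Encode the sets $U_j$ exactly, the sets $I_j$ by Fact \ref{fact:D}, and the strip functions, including $h^J\one_{\B_R}$, by Lemma \ref{lem:strip}. If $h^j$ is identically $0$ or $1$, Fact \ref{fact:D} suffices for its strips. There are $O(J+1)$ objects, and their $L^1$ errors add in \eqref{eq:stages}. We obtain $g_t$ to within $\tilde O(\xi)$ from $\tilde O(\xi^{-(n-1)/2})$ bits. Taking $\xi$ smaller than $\delta$ by a polylogarithmic factor completes the proof.
\end{IEEEproof}

For $n=1$ the power of $\delta$ disappears. The usual construction of a planner from a cover \cite{Hsu} then gives the following result.

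\begin{cor}\label{cor:scalar}
For a switched Gaussian system with $n=1$, a controller and a bound with $p(\hat\pi)\le\bar p\le p^*+\delta$ can be computed in time $\exp(O(\log^{O(1)}(2T/\delta)))$ times a polynomial in $\Lambda$ and the input length.
\end{cor}

\begin{IEEEproof}
Let $\xi$ be a small constant multiple of $\delta/T$. Build a layered graph whose nodes are histories, starting from $i_0$, with one extra absorbing node for the zero statistic. Extend each node by every input, every mode, and every observation on a grid of mesh $\xi/\Lambda$ that covers all but $\xi$ of the predictive probability.

Compute $L^1$ distances to within $\xi$. If an extension has estimated distance at most $2\xi$ from zero, or from a node with the same time and mode, link it to that node. Otherwise make it a new node. By Theorem \ref{thm:cover}, there are at most $\mathsf N(\xi/2)$ nodes for each time and mode. Their Gaussian factors are in range, so each has polynomially many extensions. The statistic of a history is computable in polynomial time by applying Riemann sums on $[-\Lambda,\Lambda]$ to the recursion for \eqref{eq:g}. Each step averages a unimodal function against a Gaussian of variance at least $1/(4\Lambda^3)$, so the errors add.

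The function $g_{t+1}$ does not depend on $y_{t+1}$. Rounding $y_{t+1}$ to the grid shifts the Gaussian factor by at most $\xi$ standard deviations. Each link therefore changes the statistic by $O(\xi)$ in $L^1$. Since $0\le\alpha\le1$, backward induction shows that the safety probability of every policy is within $O(T\xi)$ of its expected terminal mass in the graph. Dynamic programming on the graph, with this error added to the computed failure probability, gives the result.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Temperature Regulation}

The heater benchmark in \cite{LO2} has $n=1$, $A=0.9833$, $f=0.8q_{t+1}+0.1002$, $C=1$, and safe set $[17.5,22]$. The heater mode is observed and responds randomly to the input. Theorem \ref{thm:main} and Corollary \ref{cor:scalar} apply with the original continuous observations and the exact safe interval. Both return a guaranteed lower bound on the safety probability. The estimates are unchanged if $A$ approaches or slightly exceeds $1$, or if the sensor is removed.

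\subsection{Hard Instances in Dimension Two and Higher}

In higher dimensions, the statistic can record which caps of a ball have already been declared unsafe. Excluding the same cap again is free, whereas excluding a new one is not. The geometry is that of the entropy lower bound for convex sets \cite{Dudley}, \cite{Bronshtein}.

Fix $n\ge2$, a sufficiently large constant $r_0$, and integers $r\ge r_0$ and $N\ge1$. For a unit vector $a$, the cap
\[
\{x\in\B_r:a^\top x>r-1/(rN^2)\}
\]
lies within $\sqrt2/N$ of $ra$. Caps are therefore disjoint when their directions are $3/(rN)$ apart. Inverse stereographic projection of a grid supplies an even number $k=\Theta((rN)^{n-1})$ of such directions, with rational coordinates of $O(\log rN)$ bits.

Let $\kappa$ be the standard Gaussian measure of a cap, and $\beta$ that of the complement of $\B_r$. Comparison with a cone and a cylinder shows that a cap has volume $\Theta(r^{-1}N^{-n-1})$. The density on it is $\Theta(e^{-r^2/2})$. Thus
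\[
\beta=\Theta(r^{n-2}e^{-r^2/2}),\qquad k\kappa=\Theta(\beta/N^2).
\]

Our systems have two inputs, $C_j=0$, $f_j=0$, and $\mathcal W_j=I$. They run for $J=\Theta(1/\beta)$ identical rounds, each of length polynomial in $k$. At the start of a round, the state is drawn afresh from $\cN(0,I)$. Within the round, $A_j=I$ and $\mathcal V_j=\Lambda^{-1}I$. Each safe set is $\B_r$, with one cap or no cap removed.

Suppose first that the state does not move within a round. The modes are independent of the state, and a round that removes $c$ distinct caps is survived with probability $1-\beta-\kappa c$. If the expected value of $c$ given the earlier rounds is always at least $c_0$, the safety probability is at most
\[
\Psi(c_0)=(1-\beta-\kappa c_0)^J .
\]
Equality holds if $c=c_0$ in every round. On $[0,k]$,
\begin{equation}\label{eq:slope}
-\Psi'=\Theta(J\kappa)=\Theta\bigl(1/(kN^2)\bigr).
\end{equation}

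Now allow the motion within a round. A standard Gaussian vector is within distance $\rho$ of the boundary of a given convex set with probability $O(\rho)$. The motion therefore changes some safety test with probability $O(T\rho+T^2/(\Lambda\rho^2))$. Taking $\Lambda$ polynomial in $TN$ makes this smaller than any prescribed constant times $N^{-2}$. For $\epsilon,\delta=\Theta(N^{-2})$, we then have $\cL=\Theta(r^2+\log N)$.

We use one known hardness result. It follows from sparsification \cite{IPZ}, the nearly linear PCP theorem \cite{Dinur}, and the standard reduction from 3-SAT.

\begin{fact}\label{fact:VC}
There is a constant $c'>0$ such that, under ETH and for every $\tau\in(0,1)$, the minimum size of a vertex cover of a graph with $k$ vertices cannot be approximated to within $c'k$ in time $\exp(O(k^{1-\tau}))$.
\end{fact}

\begin{thm}\label{thm:lower}
Fix $n\ge2$. There is a rational constant $\epsilon_0>0$ such that the following statements hold for switched Gaussian systems.
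\begin{enumerate}
\item For all small $\delta$, there is a system with $T$, $\Lambda$ and $|\mathcal Q|$ polynomial in $1/\delta$ for which every $\delta$-cover of the statistics has $\exp(\Omega(\delta^{-(n-1)/2}))$ elements.
\item Let $N\ge1$ and $r\ge r_0$ be integers with $r^2\ge\log N$, and let $\epsilon=\delta=\epsilon_0/N^2$. There is an instance with $\cL=\Theta(r^2)$ on which every controller satisfying \eqref{eq:goal} has $\Omega((\cL/\epsilon)^{(n-1)/2})$ bits.
\item Assume ETH and let $0<a<(n-1)/2$. No algorithm computes a number in $[p^*,(1+\epsilon)p^*+\delta]$ in time $\exp(\epsilon^{-a}\cL^{O(1)})$ times a polynomial in the input length. For $\epsilon=\delta=\epsilon_0$, none does so in time $\exp(O(\cL^a))$ times such a polynomial.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
For the first two statements, group the caps into $k/2$ pairs. In the first phase of a round, random mode transitions remove one uniformly chosen cap from each pair in turn. The system then passes through a fixed mode. In the second phase, the input chooses one cap from each pair in turn. This requires $O(k)$ modes.

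For the first statement, take $r=r_0$. At the end of the first phase there are $2^{k/2}$ statistics, indexed by the random choices. Up to an arbitrarily small constant times $N^{-2}$, the distance between two of them is $2\kappa$ times the Hamming distance between their indices. A greedy selection gives $2^{\Omega(k)}$ indices at mutual distance at least $k/8$. The corresponding statistics are $\Omega(N^{-2})$ apart. Choose $N$ to be a small constant multiple of $\delta^{-1/2}$.

For the second statement, a policy that repeats the random choices removes $k/2$ distinct caps per round. Consider a controller with $b\le k/16-1$ bits. Condition on the earlier rounds and on the observations, which are pure noise. Its choices in the second phase form one of at most $2^b$ strings. By Hoeffding's inequality, the random string lies within distance $k/8$ of one of these with probability at most $2^be^{-k/16}\le1/2$. The controller therefore removes at least $k/2+k/16$ distinct caps in expectation. By \eqref{eq:slope}, it loses $\Omega(N^{-2})$, which contradicts \eqref{eq:goal} when $\epsilon_0$ is small.

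For the third statement, identify the caps with the vertices of a graph, adding isolated vertices if necessary. A round lists the edges, and for each edge the input chooses the endpoint whose cap is removed. The least number of distinct caps is the vertex cover number $c^*$. Thus $1-p^*$ is within an arbitrarily small constant times $N^{-2}$ of $\Psi(c^*)$.

The numbers $\beta$ and $\kappa$ can be computed to relative accuracy $k^{-O(1)}$ in time polynomial in $k$, and the instance has a description of polynomial length, with $T$ and $\Lambda$ in binary. By \eqref{eq:slope}, an answer with $\epsilon=\delta=\epsilon_0/N^2$ determines $c^*$ to within $O(\epsilon_0k)$. Taking $r=r_0$ gives $k=\Theta(\epsilon^{-(n-1)/2})$ and $\cL=O(\log k)$. Taking $N=1$ gives $k=\Theta(\cL^{(n-1)/2})$. In either case, the proposed running time contradicts Fact \ref{fact:VC}.
\end{IEEEproof}

In particular, for $n\ge4$, ETH excludes a running time polynomial in $T$, $\Lambda$ and the input length even at a fixed accuracy.

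The same reduction explains the three structural restrictions in Definition \ref{def:sys}. Suppose that safe sets need not be convex. Take $n=1$ and one round. Replace the ball by $[-\Lambda,\Lambda]$, and the caps by $k$ disjoint intervals of Gaussian measure $(1+o(1))/(2k)$. Then $p^*=c^*/(2k)+o(1)$, with $T$ and $\Lambda$ polynomial in $k$. If switching may depend on the state, the interval can instead trigger a jump to a mode with an empty safe set. If the mode may be hidden, it can store a uniformly random vertex, whose selection causes failure. Under ETH, each of these extensions therefore rules out a quasi-polynomial approximation scheme, even for scalar systems.

\section{Conclusion}\label{sec:conc}

For the systems of Definition \ref{def:sys} in fixed dimension, a Gaussian filter and a logarithmic number of polyhedra suffice for certified, nearly optimal safety control. At a fixed relative accuracy, the memory is polylogarithmic in the horizon, without any assumption that the filter forgets. The covering exponent of the exact statistics is $(n-1)/2$, which makes scalar systems quasi-polynomial in the accuracy as well. Under ETH, this fails in every higher dimension.

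One quantitative question remains open. For $n\ge2$, the optimal power of $1/\epsilon$ in the controller memory lies between $(n-1)/2$ and $n$, and we have not closed this gap. It arises because a block summary depends on both endpoints of the block, while a statistic depends on one state. The algorithms are also not practical as stated, since they enumerate summaries and memory states, and we have not implemented them. Using the summaries inside a sampled point-based solver is a natural next step.

\end{document}
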